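# A Relaxation Method for High-Accuracy Network Flow with up to $m^{1/6}$ Dense Side Constraints in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider minimum cost flow on a network of $m$ arcs with $k\le m$ additional linear constraints, whose coefficients may have any signs and any pattern. We assume that the problem is feasible and that its data and the inverse accuracy $1/\varepsilon$ are bounded by a polynomial in $m$. We give a randomized relaxation method that finds a flow violating each equation by at most $\varepsilon$, together with prices certifying that its cost is at most $\varepsilon$ above optimal. With high probability the method uses

$$m^{o(1)}\cdot\min\{mk+k^{\omega+4},\ mk^{\omega-1}\}$$

operations on real numbers, where $2<\omega\le 3$ is an exponent for matrix multiplication. For $k\le m^{1/6}$ this is, up to the factor $m^{o(1)}$, the time needed to read a dense matrix of side constraints. Lagrangian decomposition by cutting planes takes about $mk^2$ operations on such problems. Our method dualizes the network constraints, changes one flow or multiplier at a time, and keeps only approximate prices for the side constraints.

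KEYWORDS: Network flow, side constraints, decomposition, relaxation, complementary slackness, almost linear time.

## 1. Introduction

The subject of this paper is the network flow problem with side constraints:

$$\begin{aligned}&\textit{Minimize}&&a^Tx&&\textbf{(P)}\\&\textit{subject to}&&Ex=f,\quad Dx=b,\quad l\le x\le c.\end{aligned}$$

Here $E$ is the node-arc incidence matrix of a directed network with $m$ arcs and $n\le 2m$ nodes, and $D$ is a real $k\times m$ matrix, $1\le k\le m$. Loops, whose columns in $E$ are zero, are allowed. They can serve as slack variables for inequality side constraints. With prices $p\in\mathbb R^n$ and $\eta\in\mathbb R^k$ we associate the dual functional

$$q(p,\eta)=p^Tf+\eta^Tb+\min\{(a-E^Tp-D^T\eta)^Tx\mid l\le x\le c\},$$

which is a lower bound on the optimal cost. We call $(x,p,\eta)$ an *$\varepsilon$-solution* if

$$l\le x\le c,\qquad \|Ex-f\|_\infty\le\varepsilon,\qquad\|Dx-b\|_\infty\le\varepsilon,\qquad a^Tx\le q(p,\eta)+\varepsilon.\tag{1}$$

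Two assumptions are in force throughout.

**Assumption A:** (P) has a feasible solution.

**Assumption B:** $0<\varepsilon\le1$, and $1/\varepsilon$ and the entries of $a,b,c,f,l,D$ have magnitude at most $U$, where $U=m^{O(1)}$.

We count operations on real numbers at unit cost, including square roots, exponentials, logarithms and the drawing of uniform random numbers. We fix $\omega\in(2,3]$ such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations. The notation $\tilde O$ hides powers of $\log m$, and $\hat O$ hides factors $2^{O(\sqrt{\log m\log\log m})}=m^{o(1)}$. "With high probability" means with failure probability at most any prescribed inverse power of $m$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\xi\|_H=(\xi^TH\xi)^{1/2}$, and $\mathbf 1$ for the vector of ones. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the induced norms.

**Theorem** *Under Assumptions A and B, an $\varepsilon$-solution of* (P) *can be computed, with high probability, in*

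$$\hat O\big(\min\{mk+k^{\omega+4},\ mk^{\omega-1}\}\big)$$

*operations. In particular, if $k\le m^{1/6}$, then $\hat O(mk)$ operations suffice, without fast matrix multiplication.*

The classical methods for (P) keep a spanning tree for $E$ and a small dense array for $D$ ([2], Ch. 10; [3]). Tseng [1] combined this factorization with a dual ascent method in which $Ex=f$ is dualized and the prices of $Dx=b$ need only be approximate, and he proved finite termination. The aim of all these methods is to pay network costs for the network and dense costs for the $k$ side rows only. The Theorem attains this aim in the worst case.

Each half of the problem has been settled separately. Without side constraints, minimum cost flow takes almost linear time [4], and indeed nearly linear expected time [5]. Without the network, a dense linear program with $k$ rows takes time $\tilde O(mk+k^{2.5})$ [6], [7]. These results do not combine directly:

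- A cutting plane method on $\eta$ [9] solves $\tilde O(k)$ flow problems, each requiring products with $D$ and $D^T$. For dense $D$ the total is $\tilde O(mk^2)$.
- Applying [7] to all the rows gives $\tilde O(m(n+k)+(n+k)^{2.5})$.
- The path following method of [10] takes $\tilde O(\sqrt{n+k})$ iterations, each of which involves $D$.

For dense $D$, $n=\Theta(m)$ and $k\le\sqrt m$, the best earlier bound that we know of is therefore $\tilde O(mk^2)$.

The closest works in technique are [5] and [8]. The first uses the cuts of a static congestion approximator as coordinates for pure network flow. The second applies coordinate mirror descent to dense linear programs. Both exploit the fact that the required change in the solution is small in the $L_1$-norm. We use the same principle, though none of their theorems. Our residual map is a form of Douglas–Rachford splitting [18] with a linearized multiplier term (cf. [19]), and our potential is that of hyperbolic mirror descent [20]. Sampling by means of sketches is familiar from [6], [7].

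Side constraints raise two further difficulties. First, their prices may nearly cancel the node prices, so that neither contribution to the reduced costs is small by itself. Second, the $k\times k$ normal equations of the side constraints are too expensive either to form exactly or to solve at each iteration. We remove the cancellation by an oblivious routing. We then show that the method tolerates both an inexact normal matrix and outdated prices.

In §2 we reduce (P) to $O(\log m)$ scaling phases, and in §3 we factor the constraints for one phase. In §4 we describe the relaxation iteration, and in §5 we bound the number of iterations. In §6 we implement an iteration in $\hat O(k)$ amortized operations. The Theorem is proved in §7, and §8 discusses what remains open.

## 2. μ-Complementary Slackness

It is convenient to work with problems of the form

$$\textit{Minimize }\ a^Tx\quad\textit{subject to}\quad Ex=f,\quad Dx=b,\quad x\ge0.\qquad\textbf{(S)}$$

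For $\mu>0$, we say that $(x,p,\eta)$ satisfies *$\mu$-complementary slackness* ($\mu$-CS) if $x$ is feasible for (S) and the reduced costs $s=a-E^Tp-D^T\eta$ satisfy

$$x_js_j\ge\mu/2\quad\forall j,\qquad x^Ts\le2m\mu,$$

where $m$ is the number of arcs of (S). This is a wide neighborhood of the central path.

**Proposition 1** *In $O(mk)$ operations one can construct from* (P) *a problem* (S)*, and a triple satisfying $\mu_0$-CS for it, with the following properties.*

*(a) The network is connected and has $\Theta(m)$ nodes and arcs. Each unit vector of $\mathbb R^k$ is the column in $D$ of some loop. The data and $\mu_0$ are $m^{O(1)}$ in magnitude.*

*(b) If $m^{-O(1)}\le\mu\le\mu_0$, then $\mu$-CS implies $m^{-O(1)}\le x_j\le m^{O(1)}$ for all $j$.*

*(c) A triple satisfying $\mu$-CS and $x^Ts\le\varepsilon/2$ yields an $\varepsilon$-solution of* (P) *in $O(m)$ operations.*

*Proof:* See Appendix A.

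From now on all symbols refer to (S). A *phase* passes from $\mu$-CS to $(\mu/2)$-CS, and $O(\log m)$ phases suffice. Fix a phase and its starting point $x,s$. Let

$$X=\operatorname{diag}(x),\qquad W=\{v\mid EXv=0,\ DXv=0\},\qquad z^0=2Xs/\mu.$$

Then $z^0\ge\mathbf1$ and $\mathbf1^Tz^0\le4m$. We look for new flows $Xu$ and new reduced costs $(\mu/2)X^{-1}z$. They satisfy the primal and dual equations exactly when

$$u\in\mathbf1+W,\qquad z\in z^0+W^\perp.\tag{2}$$

Since (S) and its dual are strictly feasible, there is a positive pair $(u^*,z^*)$ satisfying (2) and $u_j^*z_j^*=1$ for all $j$. This is the central point, which we use only in the analysis. Put

$$\ell(u,z)=u^Tz^*+z^Tu^*.$$

Any pair satisfying (2) has $(u-u^*)^T(z-z^*)=0$, that is,

$$u^Tz=\ell(u,z)-m.\tag{3}$$

Taking $(u,z)=(\mathbf1,z^0)$ gives

$$\|u^*\|_1+\|z^*\|_1\le\ell(\mathbf1,z^0)\le5m.\tag{4}$$

The next proposition shows that constant accuracy is enough within a phase.

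**Proposition 2** *Let $\bar u,\bar z>0$ satisfy $\bar u_j\bar z_j\ge1$ for all $j$ and $\ell(\bar u,\bar z)\le2.4m$. Let $(u',z')$ satisfy (2), with $\|u'-\bar u\|_\infty\le0.05$ and $\|z'-\bar z\|_\infty\le0.05$. Then the flows and reduced costs given by*

$$u=0.95u'+0.05\cdot\mathbf1,\qquad z=0.95z'+0.05z^0$$

*satisfy $(\mu/2)$-CS.*

*Proof:* The pair satisfies (2). Also $u\ge0.95\bar u$ and $z\ge0.95\bar z$, so $u_jz_j\ge1/2$. By (4), $\ell(u',z')\le2.65m$ and $\ell(u,z)\le2.9m$. Hence $u^Tz\le2m$ by (3). Q.E.D.

## 3. Factorization of the Constraints

In this section we replace $EX$ by a sparse matrix $M$, and $DX$ by a dense matrix $V^T$ with $k$ rows. Both stay fixed during the phase.

Regard $x$ as a vector of undirected capacities. For a vector $\zeta$ on the nodes with sum zero, let

$$\operatorname{opt}(\zeta)=\min\{\|v\|_\infty\mid EXv=\zeta\}.$$

For a node set $S$, let $\partial S$ be the set of arcs with exactly one end in $S$. We write $\zeta(S)$ and $x(\partial S)$ for the corresponding sums.

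We use three known randomized algorithms, each of which succeeds with high probability. The first two apply to connected networks with polynomially bounded capacity ratio, which Proposition 1 provides.

**Fact 1** (Congestion approximators [11]–[13]) *In $\tilde O(m)$ operations one can find a family $\mathcal S$ of nonempty proper node sets, with each node in $\tilde O(1)$ of them, such that for all $\zeta$ with sum zero,*

$$\operatorname{opt}(\zeta)\le\tilde O(1)\max_{S\in\mathcal S}\frac{|\zeta(S)|}{x(\partial S)}.$$

**Fact 2** (Oblivious routing [14]) *In $\hat O(m)$ operations one can construct a linear map $A$ such that $EA\zeta=\zeta$ and $\|X^{-1}A\zeta\|_\infty\le\rho\operatorname{opt}(\zeta)$ for all $\zeta$ with sum zero, where $\rho=\hat O(1)$. Each of $A$ and $A^T$ can be applied in $\hat O(m)$ operations.*

**Fact 3** ($L_1$ Lewis weights and row sampling [15], [16]) *Let $V$ be an $m\times k$ matrix of rank $k$, and let $V_j^T$ range over its nonzero rows. In $\tilde O(mk+k^3)$ operations one can find weights $\tau_j>0$ and a matrix $\tilde L$ such that, with $L=\sum_jV_jV_j^T/\tau_j$,*

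$$\sum_j\tau_j=O(k),\qquad V_j^TL^{-1}V_j\le\tau_j^2,\qquad L/2\preceq\tilde L\preceq L.$$

[The $\tau_j$ are constant factor approximations of the Lewis weights, multiplied by a large enough constant.]

### The network constraints

**Proposition 3** *In $\tilde O(m)$ operations one can construct, with high probability, matrices $M$ and $J$ as follows. The columns of $M$ correspond to the arcs and to $\tilde O(m)$ auxiliary variables. $M$ has $\tilde O(m)$ rows, has $\tilde O(1)$ nonzero entries in each row and column, and satisfies $\|M\|\le1$. For some $\kappa=\tilde O(1)$:*

*(a) $\|J\|_1\le\kappa$, and $EXv=0$ implies $M(v,Jv)=0$.*

*(b) $\operatorname{opt}(EXv)\le\kappa\|M(v,t)\|_\infty$ for all $v$ and all values $t$ of the auxiliary variables.*

*(c) For each $z$ in the range of $XE^T$ there is a $\lambda$ with $M^T\lambda=(z,0)$ and $\|\lambda\|_1\le\kappa\|z\|_1$.*

*Proof:* For each $S\in\mathcal S$, form a balanced binary tree whose leaves are the arcs of $\partial S$. For a tree vertex $\nu$, let $x_\nu$ be the total capacity of the leaves below it. The leaf $j$ has value $t_j=v_j$ if $j$ leaves $S$, and $t_j=-v_j$ otherwise. Each internal vertex $\nu$, with children $\nu'$ and $\nu''$, receives an auxiliary variable $t_\nu$ and the row

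$$t_\nu-\frac{x_{\nu'}}{x_\nu}t_{\nu'}-\frac{x_{\nu''}}{x_\nu}t_{\nu''}.\tag{5}$$

Each tree has one more row, equal to the value of its root. Every row has at most three nonzero entries and $L_1$-norm at most 2. Every column has at most $\Delta=\tilde O(1)$ nonzero entries, each of magnitude at most 1. Let $M$ be this matrix divided by $\sqrt{2\Delta}$, so that $\|M\|\le1$.

Let $Jv$ be the auxiliary values that make all the rows (5) vanish. Each is a convex combination of the leaf values below it, and each arc lies below $O(\Delta\log m)$ vertices. This bounds $\|J\|_1$. Under these values the root of the tree of $S$ has value $(EXv)(S)/x(\partial S)$, which proves (a).

For arbitrary $t$, induction on height shows that $|t_\nu-(Jv)_\nu|$ is at most the height of $\nu$ times the largest magnitude of a row (5). Hence $|(EXv)(S)|/x(\partial S)\le\tilde O(1)\|M(v,t)\|_\infty$, and Fact 1 gives (b).

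For $z$ in the range of $XE^T$, the number $z^Tv$ depends only on $EXv$. Therefore

$$|z^Tv|\le\|z\|_1\operatorname{opt}(EXv)\le\kappa\|z\|_1\|M(v,t)\|_\infty.$$

Thus $M(v,t)\mapsto z^Tv$ is a well defined linear functional on the range of $M$. A norm preserving extension to the whole space gives the $\lambda$ in (c). Q.E.D.

Let $N$ be the total number of rows and columns of $M$. Choose $K=\hat O(1)$ with $K\ge\max\{\kappa,1+\rho,N/m\}$, and set

$$R=20K^2m,\quad\Lambda=2\ln(4R),\quad T=100K^2\Lambda,\quad\beta=\frac1{100Tm},\quad\delta=\frac1{9\Lambda\sqrt{RT}}.\tag{6}$$

Thus $N\le R=\hat O(m)$, $\Lambda\ge4$ and $T=\hat O(1)$.

### The side constraints

Define

$$C=I-X^{-1}AEX,\qquad V=C^TXD^T.$$

Then $EXC=0$, and $Cv=v$ whenever $EXv=0$. In particular, $V^Tv=0$ for $v\in W$. By Fact 2,

$$\|v-Cv\|_\infty\le\rho\operatorname{opt}(EXv),\qquad\|I-C\|_\infty\le K,\qquad\|C\|_\infty\le K.\tag{7}$$

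Computing $V$ takes $k$ applications of $A^T$, or $\hat O(mk)$ operations. The row of $V$ for a loop $j$ is $x_j$ times the transposed $j$th column of $D$, so $V$ has rank $k$. When $V$ is used together with $M$, we give it zero rows for the auxiliary variables.

The method needs a matrix $H$ to play the role of $V^TV$. We write

$$Z=H-V^TV.$$

In the *exact version* of the method, $H=V^TV$ and $Z=0$, at a cost of $O(mk^{\omega-1})$. In the *sampled version* we apply Fact 3 and use the following proposition. The matrix $Z$ is never computed.

**Proposition 4** *In $\hat O(mk+k^{\omega+4})$ operations one can compute a symmetric $H$ such that, with high probability, $0\preceq Z\preceq\beta L$.*

*Proof:* See Appendix B.

The purpose of the factorization is that the network part and the side part of the required price change are now separately small.

**Proposition 5** *Let $y^*=(u^*-\mathbf1,\ J(u^*-\mathbf1))$ and $\sigma^*=(z^0-z^*,\ 0)$. There are $\lambda^*$ and $\pi^*$ such that*

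$$My^*=0,\qquad V^Ty^*=0,\qquad\sigma^*=M^T\lambda^*-V\pi^*,\tag{8}$$

*and, with $w^*=(u^*-z^*,\ J(u^*-\mathbf1),\ \lambda^*)$,*

$$\|w^*\|_1\le R,\qquad T\,\|\pi^*\|_Z^2\le R.\tag{9}$$

*Proof:* The first two equations hold because $u^*-\mathbf1\in W$. Let $e=z^0-z^*$. Then $\|e\|_1\le9m$ by (4). Since $e\in W^\perp$, we can write $e=XE^Tp^*-XD^T\pi^*$.

Because $C^TXE^T=0$, we have $V\pi^*=-C^Te$, and (7) gives $\|V\pi^*\|_1\le9Km$. The vector $e+V\pi^*=(I-C)^Te$ lies in the range of $XE^T$ and has $L_1$-norm at most $9Km$. Proposition 3(c) gives a $\lambda^*$ satisfying (8) with $\|\lambda^*\|_1\le9K^2m$. Hence

$$\|w^*\|_1\le5m+6Km+9K^2m\le R.$$

The last claim is trivial in the exact version. In the sampled version, Fact 3 gives, for every $\pi$,

$$|V_j^T\pi|\le\tau_j\|\pi\|_L,\qquad\text{and hence}\qquad\|\pi\|_L\le\|V\pi\|_1.\tag{10}$$

The second inequality follows by inserting the first in $\|\pi\|_L^2=\sum_j(V_j^T\pi)^2/\tau_j$. Therefore $T\|\pi^*\|_Z^2\le81T\beta K^2m^2\le R$. Q.E.D.

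## 4. The Relaxation Iteration

The method has one coordinate for each arc, each auxiliary variable and each row of $M$. Its state is a vector $\psi\in\mathbb R^N$. We put $w_i=2\sinh\psi_i$ and define $y,\sigma,\lambda$ as follows:

$$\begin{array}{lll}\text{arc }j:&u_j=e^{\psi_j},\quad z_j=e^{-\psi_j},&y_j=u_j-1,\quad\sigma_j=z^0_j-z_j;\\ \text{auxiliary variable }j:&&y_j=w_j,\quad\sigma_j=0;\\ \text{row }i:&&\lambda_i=w_i.\end{array}$$

Thus $u_jz_j=1$ always holds, and it is the linear conditions (2) that are relaxed. Their violation is measured by the *residual* $G=(g,h)\in\mathbb R^N$, where

$$\begin{gathered}\lambda'=\lambda-My,\qquad d=y-\sigma+M^T\lambda',\qquad\pi=H^{-1}V^Td,\qquad y'=d-V\pi,\\ g=y-y'=\sigma-M^T\lambda'+V\pi,\qquad h=My'.\end{gathered}\tag{11}$$

All these quantities are linear in $(y,\sigma,\lambda)$, and

$$V^Ty'=Z\pi.\tag{12}$$

When $Z=0$, the vector $y'$ is the projection of $d$ on the side constraints, and $\pi$ is the multiplier of that projection. We call $\pi$ the *side price*. The residual splits into a sparse part and a part of rank $k$:

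$$G=G^0+Y\pi,\qquad G^0=\begin{bmatrix}y-d\\Md\end{bmatrix},\qquad Y=\begin{bmatrix}V\\-MV\end{bmatrix}.$$

A change in one coordinate of $\psi$ changes only $\tilde O(1)$ entries of $d$ and $G^0$.

The iterations take place at random instants of a simulated time interval $[0,T]$, starting from $\psi=0$. In place of $\pi$ the method keeps a piecewise constant estimate $\hat\pi$, and we set $\hat G=G^0+Y\hat\pi$. As in the $(\varepsilon,\delta)$-complementary slackness of [1], the estimate only has to be near the true side price. Here we allow a large error at each instant but only a small accumulated error:

$$\|\hat\pi(t)-\pi(t)\|_H\le\sqrt R,\qquad\Big\|\int_0^t(\hat\pi-\pi)\Big\|_H\le\delta/2\qquad\forall t.\tag{13}$$

Let $B$ be a sufficiently large constant multiple of $\ln m$.

**Relaxation Iteration**

*Step 1 (Selection).* Let time advance until some coordinate $i$ is selected. Coordinate $i$ is selected at the Poisson rate $B(\cosh\psi_i+\hat G_i^2)$. If time $T$ is reached first, stop and return the time averages of $y$, $\sigma$ and $\lambda$.

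*Step 2 (Relaxation).* At the current time $t$, set $\psi_i\leftarrow-\int_0^t\hat G_i$. Update $y,\sigma,\lambda,d$ and $G^0$.

*Step 3 (Pricing).* Update $\hat\pi$ by the rule of §6. That rule also adjusts $\hat\pi$ at certain fixed times, and it guarantees (13).

The analysis rests on the following inequality. Write

$$F=\ell(u,z)-2m=\sum_j\Big(\frac{u_j}{u_j^*}+\frac{u_j^*}{u_j}-2\Big)\ge0.$$

**Proposition 6** *For every $\psi$,*

$$(w-w^*)^TG\ \ge\ F+\tfrac12\|G\|^2+\tfrac12\|\pi\|_Z^2-\tfrac12\|\pi^*\|_Z^2.$$

*Proof:* Let $\Delta y=y-y^*$ and $\Delta\sigma=\sigma-\sigma^*$. Then $\Delta y^T\Delta\sigma=F$ and $w-w^*=(\Delta y+\Delta\sigma,\ \lambda-\lambda^*)$. By (8) and (11),

$$\Delta y-g=y'-y^*,\qquad\Delta\sigma-g=M^T(\lambda'-\lambda^*)-V(\pi-\pi^*).$$

Taking the inner product of these two vectors, and using (8) and (12), we get

$$F-(\Delta y+\Delta\sigma)^Tg+\|g\|^2=h^T(\lambda'-\lambda^*)-(\pi-\pi^*)^TZ\pi.$$

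Since $\lambda-\lambda'=My=h+Mg$, it follows that

$$(w-w^*)^TG=F+\|g\|^2+\|h\|^2+h^TMg+(\pi-\pi^*)^TZ\pi.$$

Finally, $\|M\|\le1$ gives $h^TMg\ge-\frac12\|G\|^2$, and $Z\succeq0$ gives $(\pi-\pi^*)^TZ\pi\ge\frac12\|\pi\|_Z^2-\frac12\|\pi^*\|_Z^2$. Q.E.D.

## 5. Estimating the Number of Iterations

Define

$$\varphi(t)=-\int_0^tG,\qquad\hat\varphi(t)=-\int_0^t\hat G,\qquad\Sigma(t)=\sum_i\cosh\psi_i(t).$$

For every $\xi$ we have $\|Y\xi\|^2\le2\|V\xi\|^2\le2\|\xi\|_H^2$. Thus (13) implies

$$\|\hat G-G\|^2\le2R,\qquad\|\hat\varphi-\varphi\|_\infty\le\delta.\tag{14}$$

We say that a run is *paced* up to time $t$ if it has made finitely many iterations and

$$\int_I(\cosh\psi_i+\hat G_i^2)\le\frac1{12}\tag{15}$$

for every $i$ and every interval $I\subseteq[0,t]$ in whose interior $i$ is not selected.

**Proposition 7** *If (13) holds and the run is paced up to time $t\le T$, then $\|\varphi\|_\infty\le\Lambda$ and $\Sigma\le2R\Lambda$ on $[0,t]$, and*

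$$\int_0^t\Big(F+\tfrac14\|G\|^2+\tfrac12\|\pi\|_Z^2\Big)\le2R\Lambda,\qquad\int_0^t\big(\Sigma+\|\hat G\|^2\big)\le20R\Lambda T.\tag{16}$$

*Proof:* We use the potential

$$\Phi=\sum_i2\cosh\varphi_i-\varphi^Tw^*,$$

whose derivative is

$$\dot\Phi=-(w-w^*)^TG+\sum_i(w_i-2\sinh\varphi_i)G_i.\tag{17}$$

The last sum is the error caused by the delay in relaxing each coordinate, and we bound it first.

Fix $i$ and a maximal interval $I=[t_1,t_2]$ as in (15). Inside $I$ we have $\psi_i=\hat\varphi_i(t_1)$. By (15),

$$|\hat\varphi_i-\psi_i|\le\int_I|\hat G_i|\le\frac12\int_I(1+\hat G_i^2)\le\frac1{24}.$$

As $\delta\le1/36$, this gives $|\varphi_i-\psi_i|\le1/10$. The mean value theorem and (14) then show that, at each time $t'$ inside $I$,

$$|w_i-2\sinh\varphi_i|\le3\cosh\psi_i\,|\varphi_i-\psi_i|\le3\cosh\psi_i\Big(\delta+\int_{t_1}^{t'}|G_i|\Big).$$

Multiply by $|G_i|$ and integrate over $I$. Since $(t_2-t_1)\cosh\psi_i\le1/12$, the second term contributes

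$$\frac32\cosh\psi_i\Big(\int_I|G_i|\Big)^2\le\frac32(t_2-t_1)\cosh\psi_i\int_IG_i^2\le\frac18\int_IG_i^2.$$

At each instant, the terms containing $\delta$ sum to at most

$$3\delta\Sigma\|G\|\le\tfrac18\|G\|^2+18\delta^2\Sigma^2.$$

Now integrate (17), using Proposition 6, (9) and $\Phi(0)=2N\le2R$. This gives

$$\Phi(t)+\int_0^t\Big(F+\tfrac14\|G\|^2+\tfrac12\|\pi\|_Z^2\Big)\le3R+18\delta^2\int_0^t\Sigma^2.\tag{18}$$

The same inequality holds at every earlier time.

Suppose that $\Sigma\le2R\Lambda$ before some time $t'\le t$. By (6), the right side of (18) at $t'$ is at most $4R$. Hence, at time $t'$,

$$e^{\|\varphi\|_\infty}\le\sum_i2\cosh\varphi_i\le R(4+\|\varphi\|_\infty)\le4R\,e^{\|\varphi\|_\infty/2}.$$

So $\|\varphi(t')\|_\infty\le\Lambda$ and $\sum_i\cosh\varphi_i(t')\le R\Lambda$. Because $|\varphi_i-\psi_i|\le1/10$, we get $\Sigma\le2R\Lambda$ at $t'$, also after any iteration made at that time. The function $\Sigma$ is constant between iterations, so induction over the iterations proves both pointwise bounds on $[0,t]$.

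Since $\Phi(t)\ge-R\Lambda$, the integral on the left of (18) is at most $4R+R\Lambda\le2R\Lambda$. By (14), the second integral in (16) is then at most $2R\Lambda T+16R\Lambda+4RT\le20R\Lambda T$. Q.E.D.

**Proposition 8** *If (13) is maintained, then with high probability the run is paced up to time $T$ and makes $\hat O(m)$ iterations.*

*Proof:* We may realize Step 1 by independent Poisson processes $\mathcal P_i$ of unit rate. Coordinate $i$ is selected whenever its clock

$$B\int_0^t(\cosh\psi_i+\hat G_i^2)$$

reaches a point of $\mathcal P_i$. Let $\Theta=20BR\Lambda T$. By a union bound, with high probability every $\mathcal P_i$ has two properties within $[0,\Theta+B]$: each interval of length $B/12$ contains a point in its interior, and each interval of unit length contains at most $B$ points. Assume this.

As long as the run is paced, Proposition 7 shows that the clocks sum to at most $\Theta$. Each clock therefore reaches its next point before advancing by $B/12$ from its previous point, so (15) cannot be violated. The number of points passed is at most $B(\Theta+N)=\hat O(m)$. In particular the iterations do not accumulate, and the run reaches time $T$. Q.E.D.

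## 6. Implementation of the Relaxation Iteration

A direct implementation would spend $k^2$ operations per iteration on $\pi$, and $Nk$ on the selection rates. We reduce both to $\hat O(k)$ on average.

The remaining work is simple. The vector $V^Td$ is updated in $\tilde O(k)$ operations per iteration. The time integrals of $V^Td$ and $\hat\pi$ are updated in $O(k)$ operations whenever these vectors change. The integral of an entry of $y,\sigma,\lambda$ or $G^0$ is updated only when that entry changes or is read. Step 2 then needs one inner product with a row of $Y$.

### Pricing the side constraints

**Proposition 9** *There is a rule for $\hat\pi$ that maintains (13). Its preparation takes $O(mk^{\omega-1})$ operations in the exact version. In the sampled version it takes $\tilde O(mk+k^{\omega+4})$ operations and succeeds with high probability. On a paced run with $\hat O(m)$ iterations, the rule changes $\hat\pi$ at most $\hat O(m)$ times and uses $\hat O(mk)$ further operations.*

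*Proof:* In the exact version we precompute $H^{-1}V^T$ and keep $\hat\pi=\pi$, at a cost of $O(k)$ for each changed entry of $d$.

Consider the sampled version. The numbers $V_j^TH^{-1}V_j$ sum to at most $k$, because $H\succeq V^TV$. We estimate all of them within a factor 2 by a Gaussian projection [21] of a Cholesky factor of $H^{-1}$, in $\tilde O(mk+k^3)$ operations. This identifies a set of $O(k^5)$ *heavy* rows such that every other row, called *light*, satisfies

$$\|H^{-1}V_j\|_H^2=V_j^TH^{-1}V_j\le k^{-4}.$$

We precompute $H^{-1}V_j$ for the heavy rows in $O(k^{\omega+4})$ operations.

We first maintain a provisional price $\pi^\circ$, initially equal to $\pi$. A change of $d_j$ in a heavy row is passed to $\pi^\circ$ at once. For a light row, we only add the magnitude of the change to a counter. When the counter exceeds $k\sqrt R/2$, we recompute $\pi^\circ=H^{-1}(V^Td)$ in $O(k^2)$ operations and clear the counter. Thus

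$$\|\pi-\pi^\circ\|_H\le\alpha,\qquad\text{where }\alpha=\frac{\sqrt R}{2k}.$$

To count the recomputations, consider a relaxation of coordinate $i$ at the end of an interval $I$ as in (15). It changes $w_i$ by at most $3\cosh\psi_i\int_I|\hat G_i|$. It changes $(y,\sigma,\lambda)$ by the same amount as $w_i$ in the $L_1$-norm, and $d$ by at most $\tilde O(1)$ times as much. By Proposition 7 and the Cauchy–Schwarz inequality, the total $L_1$ variation of $d$ is at most

$$\tilde O(1)\int_0^T\Sigma\,\|\hat G\|\le\tilde O(1)\cdot2R\Lambda\sqrt{20R\Lambda T^2}=\hat O(m^{3/2}).$$

So there are $\hat O(m/k)$ recomputations, and they cost $\hat O(mk)$ in all.

It remains to control the accumulated error. Divide time into windows of length $\delta/(2\alpha)$. In the first window let $\hat\pi=\pi^\circ$. In each later window let

$$\hat\pi=\pi^\circ+(\text{average of }\pi-\pi^\circ\text{ over the preceding window}).$$

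This average is found in $O(k^2)$ operations from the integrals of $V^Td$ and $\pi^\circ$. There are $\lceil2\alpha T/\delta\rceil=\hat O(m/k)$ windows, so the cost is again $\hat O(mk)$.

We have $\|\hat\pi-\pi\|_H\le2\alpha\le\sqrt R$. Suppose that a fraction $\theta$ of the current window has elapsed at time $t$. The corrections telescope, so $\int_0^t(\pi-\hat\pi)$ consists of two terms. One is the integral of $\pi-\pi^\circ$ over the elapsed part of the current window. The other is $1-\theta$ times its integral over the preceding window, if there is one. Their sum has $H$-norm at most $\alpha\cdot\delta/(2\alpha)=\delta/2$, which proves (13). Q.E.D.

### Selecting a coordinate

**Proposition 10** *Once the rule of Proposition 9 is prepared, the run on $[0,T]$ can be simulated in $\hat O(mk)$ operations, in the sense that the simulation can be coupled to agree with the process of §4 with high probability.*

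*Proof:* Place the $N$ coordinates at the leaves of a binary tree of depth $r=\lceil\log_2N\rceil$. The rates $B\cosh\psi_i$ are handled by storing their partial sums in the tree.

For the rates $B\hat G_i^2$, draw a normalized Gaussian matrix $Q$ with $O(\log^3m)$ rows and $N$ columns. For a set $I$ of coordinates, let $Q_I$ consist of the corresponding columns of $Q$, and $Y_I$ of the corresponding rows of $Y$. At a tree vertex with leaf set $I$, store $Q_IY_I$ and $Q_IG^0_I$. Each is the sum of the corresponding objects at the children. Initialization therefore takes $\tilde O(Nk)$ operations, and a change in one entry of $G^0$ takes $\tilde O(1)$. At any time we can evaluate

$$s_I=\|Q_IG^0_I+Q_IY_I\hat\pi\|^2=\|Q_I\hat G_I\|^2$$

in $\tilde O(k)$ operations. Call $Q$ *accurate* for $\hat G$ if every $s_I$ is within a factor $1\pm1/(10r)$ of $\|\hat G_I\|^2$. For a fixed $\hat G$ this holds with high probability [21].

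Let $s_0$ be the estimate at the root, and generate proposals at rate $2Bs_0$. For each proposal, descend from the root, choosing each child with probability proportional to its estimate. Let $i$ be the leaf reached and $P_i$ the product of the probabilities used. If $Q$ is accurate, then

$$s_0\ge0.9\|\hat G\|^2,\qquad P_i\ge\Big(1-\frac1{5r}\Big)^r\frac{\hat G_i^2}{\|\hat G\|^2}\ge0.8\,\frac{\hat G_i^2}{\|\hat G\|^2}.$$

Hence $2s_0P_i\ge\hat G_i^2$. Compute $\hat G_i$ exactly in $O(k)$ operations, and accept the proposal with probability $\hat G_i^2/(2s_0P_i)$. Accepted proposals for $i$ then occur at exactly the rate $B\hat G_i^2$. All rates are constant between iterations and window boundaries, so the waiting times are exponential and can be drawn directly.

The simulation can therefore be coupled with the process of §4 until $Q$ is first inaccurate. That process is independent of $Q$. By Propositions 8 and 9, with high probability it visits only $\hat O(m)$ vectors $\hat G$. A union bound shows that, with high probability, $Q$ is accurate for all of them.

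In that case the integrated proposal rate is at most $3B\int_0^T\|\hat G\|^2=\hat O(m)$. So with high probability there are $\hat O(m)$ proposals, each costing $\tilde O(k)$. Q.E.D.

## 7. Complexity of the Relaxation Method

It remains to turn the time averages into a pair that satisfies (2) exactly.

**Proposition 11** *From a run that satisfies (13) and is paced up to time $T$, a triple satisfying $(\mu/2)$-CS can be computed in $\hat O(mk+k^\omega)$ operations.*

*Proof:* Let a bar denote the average over $[0,T]$. By linearity, the averages satisfy (11) and (12), so all of them can be computed from $\bar y,\bar\sigma,\bar\lambda$. Since $\bar G=-\varphi(T)/T$, Proposition 7 and the convexity of $\|\cdot\|_Z^2$ give

$$\|\bar G\|_\infty\le\frac1{100K^2},\qquad\ell(\bar u,\bar z)\le2m+\frac{2R\Lambda}T=2.4m,\qquad\|\bar\pi\|_Z^2\le m.\tag{19}$$

Also $\bar u_j\bar z_j\ge1$, by the Cauchy–Schwarz inequality. We now construct the pair $(u',z')$ required by Proposition 2.

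*Flows.* Let $v$ be the arc part of $\bar y'$, and let $e=V^Tv=Z\bar\pi$. We first find a $v'$ with

$$V^Tv'=e,\qquad\|v'\|_\infty\le\frac1{50K}.\tag{20}$$

In the exact version take $v'=0$. In the sampled version, $0\preceq Z\preceq\beta L$ and (19) give

$$\|L^{-1}e\|_L^2=\bar\pi^TZL^{-1}Z\bar\pi\le\beta m\le(200K)^{-2}.$$

Starting from $\xi=0$, repeat $\xi\leftarrow\xi+\frac12\tilde L^{-1}(e-L\xi)$. Once $\tilde L$ is inverted, each step takes $O(mk)$ operations and at least halves $\|\xi-L^{-1}e\|_L$. Put $v'_j=V_j^T\xi/\tau_j$, with $v'_j=0$ on zero rows. Then $V^Tv'=L\xi$, and (10) gives $\|v'\|_\infty\le1/(100K)$.

By (10), (7) and Proposition 1, $\|L\|=m^{O(1)}$. Thus $O(\log m)$ steps make $\|e-L\xi\|$ smaller than any prescribed inverse power of $m$. We remove this remainder exactly by adjusting $v'$ on the loops of Proposition 1(a). Their rows in $V$ are unit vectors multiplied by $x_j\ge m^{-O(1)}$, so (20) holds.

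Now set $u'=\mathbf1+C(v-v')$. Since $EXC=0$ and $DXC=V^T$, we have $u'\in\mathbf1+W$. Moreover,

$$\bar u-u'=\bar g_{\rm arc}+(v-Cv)+Cv'.$$

By (7) and Proposition 3(b), $\|v-Cv\|_\infty\le K^2\|\bar h\|_\infty$. Hence (19) and (20) give $\|\bar u-u'\|_\infty\le0.01+0.01+0.02<0.05$.

*Prices.* Let

$$\sigma'=\bar\sigma_{\rm arc}-\bar g_{\rm arc}-J^T\bar g_{\rm aux},\qquad z'=z^0-\sigma'.$$

Then $\|z'-\bar z\|_\infty\le(1+K)\|\bar g\|_\infty<0.05$. By (11), as vectors on the arcs,

$$\sigma'+V\bar\pi=[\,I\ \ J^T\,]M^T\bar\lambda'.$$

By Proposition 3(a), the right side is orthogonal to the null space of $EX$, so it lies in the range of $XE^T$. The vector $V\bar\pi-XD^T\bar\pi$ lies in that range as well. Hence

$$\sigma'=XE^Tp'-XD^T\bar\pi$$

for some $p'$, which can be read off along a spanning tree. Thus $z'\in z^0+W^\perp$, and the corresponding prices are $p+(\mu/2)p'$ and $\eta-(\mu/2)\bar\pi$. Proposition 2 completes the proof. Q.E.D.

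*Proof of the Theorem:* Apply Proposition 1 and perform phases until $2m\mu\le\varepsilon/2$. There are $O(\log m)$ phases, and Proposition 1(b) supplies the capacity bounds needed in each.

In a phase, constructing $M$ and $V$ takes $\hat O(mk)$ operations. Constructing $H$ and preparing the pricing rule take $O(mk^{\omega-1})$ operations in the exact version, and $\hat O(mk+k^{\omega+4})$ in the sampled version (Fact 3, Propositions 4 and 9). The run takes $\hat O(mk)$ operations (Propositions 8–10), and recovering feasibility takes $\hat O(mk+k^\omega)$ (Proposition 11). Since $k\le m$, choosing the cheaper version gives the stated bound.

Each phase uses fresh randomness, so all phases succeed with high probability. Proposition 1(c) then gives an $\varepsilon$-solution. Finally, with $\omega=3$ and $k\le m^{1/6}$ we have $k^{\omega+4}\le mk$. Q.E.D.

Conditions (1) can be checked in $O(mk)$ operations. By restarting after a failed check or an exhausted operation budget, we obtain a method that is always correct and meets the same bound in expectation.

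## 8. Conclusion and Extensions

We have shown that, for feasible problems with polynomially bounded data and inverse accuracy, a network flow problem with up to $m^{1/(\omega+3)}$ dense side constraints can be solved in a number of operations almost linear in its size. The network and the side constraints are factored once per phase, and each iteration then costs about as much as reading one column of $D$.

The only overhead larger than a power of $\log m$ comes from Fact 2. An oblivious routing with polylogarithmic ratio, constructed and applied in nearly linear time, would replace $\hat O$ by $\tilde O$ throughout.

Several questions remain. We obtain $\varepsilon$-solutions rather than exact ones, and we have not analyzed finite precision arithmetic. The term $k^{\omega+4}$ is unlikely to be best possible. Finally, the matrix $V$ may be dense even when $D$ is sparse, so the method gains nothing over cutting planes when $k$ is small and $D$ has only $O(m)$ nonzero entries. We do not know whether $mk$ can be replaced by $m$ plus the number of nonzero entries of $D$.

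## Appendix A

Here we prove Proposition 1. The symbols $a,b,c,f,l,m,n$ refer to (P). Let

$$\varepsilon_1=\frac{\varepsilon}{2mU},\qquad r_j=c_j+\varepsilon_1-l_j,\qquad\Gamma=\frac{8mU^2}{\varepsilon}.$$

Replace each arc $j=(i,i')$ by a new node $\nu_j$ with demand $r_j$ and two arcs $(i,\nu_j)$ and $(i',\nu_j)$. They carry the flows $x_j-l_j$ and $r_j-(x_j-l_j)$. The first inherits the cost and the side coefficients of $j$, and the second has zero cost and zero side coefficients. After the corresponding shifts of $f$ and $b$, this represents (P) with the upper bounds enlarged by $\varepsilon_1$ and with the constant $a^Tl$ removed from the cost.

Add a root node, joined to each original node by two opposite arcs. For each side constraint, add two loops whose columns in $D$ are the corresponding unit vector and its negative. These *artificial* arcs all have cost $\Gamma$. This defines (S).

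For the starting triple, give both arcs entering $\nu_j$ the flow $r_j/2$. Give $\nu_j$ the price $2\mu_0/r_j$, and set all other prices to zero. On these two arcs the products of flow and reduced cost are $\mu_0+a_jr_j/2$ and $\mu_0$.

The imbalances at the original nodes and in the side constraints are $O(mU^2)$. For a large enough $\mu_0=m^{O(1)}$, they can be cancelled by artificial flows in $[\mu_0/\Gamma,\,2\mu_0/\Gamma]$. Conservation at the root follows because $\mathbf1^Tf=0$. All products then lie in $[\mu_0/2,\,2\mu_0]$. This proves $\mu_0$-CS and (a).

For (b), let $(x^0,s^0)$ be the starting flows and reduced costs, and let $(x,s)$ satisfy $\mu$-CS. Since $(x-x^0)^T(s-s^0)=0$,

$$x^Ts^0+s^Tx^0=x^Ts+(x^0)^Ts^0=m^{O(1)}.$$

All entries of $x^0$ and $s^0$ are at least $m^{-O(1)}$. This bounds $x$ and $s$ from above, and $x_js_j\ge\mu/2$ then bounds $x$ from below.

For (c), let $\tilde x$ be the vector of original flows represented by the given triple, and let $\chi$ be its total artificial flow. Keep its prices $p,\eta$ on the original constraints.

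Any vector in $[l,c]$ is represented by a nonnegative flow that uses no artificial arc and satisfies conservation at the new nodes. Since the reduced costs are nonnegative, its Lagrangian value in (P) is at least $a^Tl$ plus the dual cost in (S). The duality gap in (S) is at most $\varepsilon/2$, so

$$q(p,\eta)\ge a^T\tilde x+\Gamma\chi-\varepsilon/2.$$

By Assumption A, $q(p,\eta)\le mU^2$. Also $a^T\tilde x\ge-2mU^2$. Hence $\chi\le\varepsilon/2$, and $\tilde x$ violates each equation of (P) by at most $\varepsilon/2$.

Finally, let $x_j=\min\{\tilde x_j,c_j\}$. This changes the cost and each left hand side by at most $mU\varepsilon_1=\varepsilon/2$, so (1) holds. Q.E.D.

## Appendix B

Here we prove Proposition 4. For a parameter $\theta\in(0,1]$, keep each nonzero row $j$ of $V$ independently with probability $P_j=\min\{1,\tau_j/\theta\}$. Let

$$H_0=\sum_{j\text{ kept}}V_jV_j^T/P_j,$$

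whose expectation is $V^TV$. Put $A_j=L^{-1/2}V_jV_j^TL^{-1/2}$. Then $\|A_j\|\le\tau_j^2$ and $\sum_jA_j/\tau_j=I$. Only the rows with $\tau_j<\theta$ are random, and for these

$$\|A_j/P_j\|\le\theta^2,\qquad\sum_{\tau_j<\theta}A_j^2/P_j\preceq\theta\sum_{\tau_j<\theta}\tau_jA_j\preceq\theta^3I.$$

We use the matrix Bernstein inequality [17]. For independent, centered, symmetric $k\times k$ matrices of norm at most $b_0$, whose variances sum to a matrix of norm at most $v_0$, it states that the norm of the sum exceeds $t$ with probability at most $2k\exp(-t^2/(2v_0+2b_0t/3))$. Hence, with high probability,

$$\|L^{-1/2}(H_0-V^TV)L^{-1/2}\|=O(\theta^{3/2}\log m).$$

Choose $\theta$ of order $(\beta/\log m)^{2/3}$ so that this is at most $\beta/4$, and let $H=H_0+(\beta/2)\tilde L$. Since $L/2\preceq\tilde L\preceq L$, we obtain $0\preceq H-V^TV\preceq\beta L$.

With high probability, $O(k/\theta+\log m)=\hat O(km^{2/3})$ rows are kept. Multiplying them in blocks of $k$, we form $H_0$ in $\hat O(m^{2/3}k^\omega)$ operations. Since $\omega\le3$,

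$$m^{2/3}k^\omega=(mk)^{2/3}(k^{3\omega-2})^{1/3}\le mk+k^{\omega+4}.$$

Q.E.D.
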